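# Inexact optimal stopping evaluation can make projected policy iteration diverge for a single policy

Claude

*Autonomous unpublished manuscript*

**Abstract** The policy iteration algorithm of Yu and Bertsekas for stochastic shortest path problems evaluates a policy by $m$ value iterations for an optimal stopping problem. With lookup tables it converges for every $m$. With linear function approximation and on-policy weights, each projected value iteration for a proper policy is a contraction. We show that these two guarantees cannot be combined, even if there is only one policy and its cost vector lies in the approximation subspace. We consider single-policy problems, with exact projection at every step and a transition matrix of weighted Euclidean norm at most $\alpha<1$. The algorithm always converges if $m=1$ or $\alpha^m\le(1-\alpha)/4$. For an absolute constant $C$, it can diverge geometrically whenever $m\ge2$ and $\alpha^m\ge C(1-\alpha)$. Thus, with $N=1/(1-\alpha)$, the evaluation length beyond which convergence is guaranteed is $N\ln N+O(N)$. In the same setting, we prove convergence when the stopping costs are averaged at any constant rate instead of being reset periodically.

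**Keywords** Stochastic shortest paths · Policy iteration · Optimal stopping · Projected equations · Approximate dynamic programming

## 1 Introduction

In a stochastic shortest path (SSP) problem, a Markov chain on $S\cup\{0\}$, with $S$ finite, is controlled until it reaches the cost-free absorbing state $0$. A control $u\in U(i)$ at state $i$ has expected cost $g(i,u)$ and leads to state $j$ with probability $p_{ij}(u)$. The objective is to minimize the expected total cost. A policy is *proper* if it reaches $0$ with probability one from all states.

Yu and Bertsekas (2013), building on Bertsekas and Yu (2012), proposed a form of policy iteration that maintains costs $J$ and Q-factors $Q$. For a randomized stationary policy $\nu$, let

$$(F_{J,\nu}Q)(i,u)=g(i,u)+\sum_{j\in S}p_{ij}(u)\sum_{v\in U(j)}\nu(v\mid j)\min\{J(j),Q(j,v)\}.$$

This is the Bellman mapping of an optimal stopping problem with stopping costs $J$. The algorithm applies it $m$ times and then resets $J(i)$ to $\min_uQ(i,u)$. Owing to the minimum with $J$, the lookup table version converges under the standard SSP assumptions, whatever the policies $\nu$ and the evaluation lengths $m$ (Yu and Bertsekas 2013, Theorem 2.1).

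Section 4 of that paper introduces linear function approximation. It uses a projection $\Pi$ weighted by the visit frequencies of a proper policy $\nu$, which makes $\Pi F_{J,\nu}$ a contraction. This property goes back to Tsitsiklis and Van Roy (1997, 1999); see also Bertsekas and Yu (2009) for undiscounted problems, and Yu and Bertsekas (2007) for a simulation-based form of projected value iteration. Each evaluation phase is therefore well behaved. For the succession of phases, however, the available result is a performance bound that *assumes* bounded evaluation errors (Yu and Bertsekas 2013, Proposition 4.1).

In this paper we ask whether that assumption can be replaced by a convergence theorem in the most favorable case, where each state has one control. There is then no change of policy and no mismatch of sampling distributions. The algorithm converges if we remove either the projection or the minimum with $J$. We show that with both present it can diverge, and that the dependence on $m$ is not monotone. In terms of the effective horizon $N$ defined in Sect. 2.1, convergence is guaranteed for $m=1$ and for $m\ge N\ln(4N)$, including exact solution of each projected stopping problem. For large $N$, it can fail for every $m$ from $2$ up to $N\ln N-O(N)$.

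The classical divergence examples rely on off-policy weights (Baird 1995; Tsitsiklis and Van Roy 1996) or on nonlinear architectures (Tsitsiklis and Van Roy 1997). The role of an update period has been studied for target networks by Lee and He (2019), Fellows et al. (2023), and Lee (2026). There the Bellman mapping is applied to the frozen vector alone, so with one policy, on-policy weights and exact projection, the methods reduce to a contraction. Closer to our setting, Hendawy et al. (2025) use the minimum of a frozen and a current estimate in deep reinforcement learning, and prove convergence for lookup tables. We know of no earlier convergence theorem or counterexample for the projected iteration studied here with $m\ge2$.

In Sect. 2, we state the main theorem and prove its convergence part. In Sect. 3 and Appendix A, we construct the counterexamples. In Sect. 4, we analyze a variant with averaged stopping costs.

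## 2 The projected algorithm

### 2.1 Background and notation

With one control per state, Q-factors are vectors on $S$. Let $P$ be the substochastic transition matrix on $S$ of the only policy, assumed proper, and let $g$ be the vector of one-stage costs. Then $Q^*=(I-P)^{-1}g$, and the stopping mapping is

$$F_JQ=g+P\min\{J,Q\}.$$

Minima and inequalities of vectors are componentwise. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

As in Yu and Bertsekas (2013, Sect. 4.1), we restart the chain after each termination from a positive distribution $\sigma$. The steady-state probabilities on $S$ are then proportional to $w'=\sigma'(I-P)^{-1}$. Up to scaling, the vectors obtained in this way are exactly those with

$$w>0,\qquad w'P<w'. \tag{2.1}$$

Let $\|x\|^2=\sum_iw(i)x(i)^2$, and let $\Pi$ be the orthogonal projection, in this norm, on a subspace $\mathcal H$. By Jensen's inequality, $\|Px\|^2\le\sum_j(w'P)(j)x(j)^2$, so $\|P\|<1$.

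For $\alpha\in(0,1)$, we call $(P,g,w,\mathcal H)$ an *instance of modulus $\alpha$* if Eq. (2.1) holds and $\|P\|\le\alpha$. We denote

$$\eta=1-\alpha,\qquad N=1/\eta,\qquad A=\Pi P.$$

Every mapping $\Pi F_J$ is a contraction of modulus $\alpha$. The projected Bellman equation $\tilde Q=\Pi(g+P\tilde Q)$ has a unique solution, which equals $Q^*$ if $Q^*\in\mathcal H$.

### 2.2 Algorithm and main theorem

The improvement step is now simply $J_k=Q_k$. Starting from $Q_0\in\mathcal H$, the algorithm is

$$Q_{k+1}=(\Pi F_{Q_k})^mQ_k. \tag{2.2}$$

We allow $m=\infty$, in which case $Q_{k+1}$ is the fixed point of $\Pi F_{Q_k}$ and $\alpha^m=0$. The finite and infinite cases implement schemes (4.1) and (4.2), respectively, of Yu and Bertsekas (2013).

**Theorem 2.1** *There is an absolute constant $C$ such that the following hold for all $\alpha\in(0,1)$.*

(i) *Suppose $m=1$ or $\alpha^m\le(1-\alpha)/4$. Then for every instance of modulus $\alpha$ and every $Q_0\in\mathcal H$, iteration (2.2) converges geometrically to $\tilde Q$. Under the second condition,*

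$$\|Q_k-\tilde Q\|\le2N^{3/2}\Bigl(1+\frac{3}{16N}\Bigr)^{-k/2}\|Q_0-\tilde Q\|. \tag{2.3}$$

(ii) *Suppose $m\ge2$ and $\alpha^m\ge C(1-\alpha)$. Then there are an instance of modulus $\alpha$ with $Q^*\in\mathcal H$, and a nonempty open cone in $\mathcal H$, such that $\|Q_k\|\to\infty$ geometrically whenever $Q_0-Q^*$ belongs to the cone.*

Let $m^*(\alpha)$ be the least integer such that iteration (2.2) converges for all $m\ge m^*(\alpha)$, all instances of modulus $\alpha$, and all $Q_0\in\mathcal H$. Since $N-1\le1/\ln(1/\alpha)\le N$, the theorem gives

$$m^*(\alpha)=N\ln N+O(N)\qquad\text{as }\alpha\uparrow1.$$

In the instances of part (ii), the mappings $F_J$ are sup-norm contractions jointly in $(J,Q)$, so bounded evaluation errors would keep the iterates bounded. Hence the error assumption of Yu and Bertsekas (2013, Proposition 4.1) fails for every finite tolerance, although $Q^*$ is exactly representable and $Q_0$ can be arbitrarily close to it.

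One could instead project only at the end of each phase, using $Q_{k+1}=\Pi(F_{Q_k}^mQ_k)$. For that version even exact evaluation is unsafe. Take two equally weighted states, each leading to the other with probability $\alpha\ge0.9$ and terminating otherwise. Let $g=0$ and $\mathcal H=\operatorname{span}\{(2,1)\}$. For $Q_0=-(2,1)$, we have $F_{Q_0}^mQ_0=-(2\alpha^2,2\alpha)$ for all $m\ge2$. Each iteration thus multiplies $Q_k$ by $(4\alpha^2+2\alpha)/5>1$.

### 2.3 Convergence analysis

Let $x_0=Q_k-\tilde Q$. Subtracting $\tilde Q$ from the iterates of phase $k$ gives

$$x_{j+1}=A\min\{x_0,x_j\},\qquad Q_{k+1}-\tilde Q=x_m. \tag{2.4}$$

This recursion is positively homogeneous and independent of $g$. A direct contraction argument fails because $\|\min\{x_0,x_j\}\|$ can exceed both $\|x_0\|$ and $\|x_j\|$. We work instead with the positive part of the change made during a phase.

*Proof of Theorem 2.1(i)* If $m=1$, the error is multiplied by $A$ at each iteration, and the assertion follows. Suppose then that $\beta=\alpha^m\le\eta/4$. By convexity, for any vectors $z,h$,

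$$\|Az+h\|^2\le\alpha\|z\|^2+N\|h\|^2. \tag{2.5}$$

We represent the residual $b_k=(A-I)(Q_k-\tilde Q)$ as $b_k=Ap_k+h_k$ with $p_k\ge0$, starting from $p_0=0$ and $h_0=b_0$. Define

$$E_k=\alpha\|p_k\|^2+N\|h_k\|^2.$$

Fix $k$ and let $y_j=x_j-x_0$, continuing recursion (2.4) for all $j$. Then $y_0=0$ and $y_{j+1}=b_k-Ay_j^-$. This is a contraction, and its fixed point $y$ satisfies $\|y_j-y\|\le\alpha^j\|y\|$.

We have $y=A(p_k-y^-)+h_k$. Since $p_k$ and $y^-$ are nonnegative, $\|p_k-y^-\|^2\le\|p_k\|^2+\|y^-\|^2$. Therefore Eq. (2.5) yields $\|y\|^2\le E_k+\alpha\|y^-\|^2$, or equivalently,

$$\alpha\|y^+\|^2+\eta\|y\|^2\le E_k. \tag{2.6}$$

The next residual is

$$b_{k+1}=b_k+(A-I)y_m=Ay_m^++(y_{m+1}-y_m),$$

where $y_m=y_{m+1}=y$ if $m=\infty$. We take $p_{k+1}=y_m^+$ and $h_{k+1}=y_{m+1}-y_m$. Then $\|p_{k+1}\|\le\|y^+\|+\beta\|y\|$ and $\|h_{k+1}\|\le2\beta\|y\|$, so

$$E_{k+1}\le\alpha\|y^+\|^2+(2\beta+\beta^2+4N\beta^2)\|y\|^2\le\alpha\|y^+\|^2+\tfrac{13}{16}\eta\|y\|^2.$$

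This shows that $E_{k+1}\le\|y\|^2$ and, by Eq. (2.6), that $E_{k+1}\le E_k-\frac3{16}\eta\|y\|^2$. Hence $(1+\frac3{16}\eta)E_{k+1}\le E_k$. Finally,

$$\|Q_k-\tilde Q\|\le N\|b_k\|\le N\sqrt{E_k},\qquad E_0\le4N\|Q_0-\tilde Q\|^2,$$

and Eq. (2.3) follows. □

We note three extensions, all under the condition $\alpha^m\le\eta/4$. First, $m$ may vary with $k$, since the proof treats each phase separately.

Second, an additive error $\xi_k$ in $Q_{k+1}$ adds $(A-I)\xi_k$ to $h_{k+1}$, and so adds at most $2\sqrt N\|\xi_k\|$ to $\sqrt{E_{k+1}}$. Convergence is therefore preserved if $\xi_k\to0$.

Third, the result applies locally when there are several controls and the evaluated policies are chosen greedily. Let $P$ and $w$ be the transition matrix and weights of the state-control pairs under a proper deterministic policy $\mu$. Suppose that $\mu(i)$ uniquely minimizes the corresponding $\tilde Q(i,\cdot)$ for every $i$. For $Q_k$ near $\tilde Q$, the greedy policy is $\mu$ and $F_{J_k,\mu}Q=g+P\min\{Q_k,Q\}$. By Eq. (2.3), iterates that start sufficiently close to $\tilde Q$ stay in this neighborhood and converge.

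## 3 Counterexamples

We take $g=0$ throughout this section, so that $Q^*=\tilde Q=0\in\mathcal H$. Call such an instance *divergent for $m$* if iteration (2.2) grows geometrically from every point of some nonempty open cone in $\mathcal H$. We use two constructions, according to the size of $m$.

**Proposition 3.1** *If $m\ge10^8$ and $\alpha^m\ge2\cdot10^{14}(1-\alpha)$, some instance of modulus $\alpha$ is divergent for $m$.*

**Proposition 3.2** *For each integer $m\ge2$ there is $\alpha_m<1$ such that, for every $\alpha\in[\alpha_m,1)$, some instance of modulus $\alpha$ with $\dim\mathcal H=6$ is divergent for $m$.*

*Proof of Theorem 2.1(ii)* Let $C$ be the largest of $2\cdot10^{14}$ and the numbers $1/(1-\alpha_m)$, $2\le m<10^8$. If $m\ge10^8$, apply Proposition 3.1. Otherwise $1-\alpha\le1/C$ implies $\alpha\ge\alpha_m$, and Proposition 3.2 applies. □

Proposition 3.2 is proved in Appendix A. The rest of this section proves Proposition 3.1. Its construction was suggested by the classical fact that partial sums of a bounded power series can overshoot the bound (Landau 1913), although that fact is not used in the proof.

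### 3.1 The model

Set

$$\epsilon=10^{-2},\quad\lambda=10^{-6},\quad q=1-\lambda,\quad\delta=\lambda\alpha^{m-1},\quad\gamma=6\lambda\delta,\quad K=\lceil50/\delta\rceil.$$

The hypotheses of Proposition 3.1 give

$$2\eta\le\lambda\epsilon\delta,\qquad2q^{m-1}\le\epsilon\delta. \tag{3.1}$$

The first inequality is immediate. It implies $q/\alpha\le1-\lambda/2$, so $(q/\alpha)^{m-1}\le e^{-49}<\epsilon\lambda/2$, which is the second. We also have

$$\delta\le\lambda,\qquad\gamma K\le\epsilon/4,\qquad(1+\delta/2)^{K-1}\ge e^{24}>2/\lambda. \tag{3.2}$$

The states form a ring of $K$ cells, indexed modulo $K$. Cell $i$ consists of the states $\mathsf u_i,\mathsf v_i,\mathsf z_i^1,\dots,\mathsf z_i^m$. The transitions

$$\mathsf u_i\to\mathsf u_{i-1},\qquad\mathsf v_i\to\mathsf v_i,\qquad\mathsf z_i^l\to\mathsf z_i^{l-1}\quad(2\le l\le m)$$

have probability $\alpha$, and all remaining probability goes to state $0$. The weight of $\mathsf u_i$ is $1/(1-3\lambda)$, and every other state has weight $1/\lambda$. Each state has at most one predecessor, of the same weight. Hence Eq. (2.1) holds and $\|P\|\le\alpha$.

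Let $\mathcal H$ consist of the vectors $x$ such that

$$x(\mathsf u_i)+x(\mathsf v_i)+x(\mathsf z_i^1)+x(\mathsf z_i^m)=0\qquad\text{for all }i.$$

If these four entries of a vector have sum $t$, the projection subtracts $(1-3\lambda)t,\lambda t,\lambda t,\lambda t$ from them, respectively. It leaves the other entries unchanged.

In each cell we use the coordinates $u,v,z^1,\dots,z^{m-1}$ defined by

$$x(\mathsf u_i)=u,\qquad x(\mathsf v_i)=-v,\qquad x(\mathsf z_i^l)=-\lambda\alpha^{l-1}z^l.$$

These coordinates range freely on $\mathcal H$. Let a subscript $j$ denote the step within a phase, and let $\hat u$ be the coordinate $u$ of cell $i-1$, which we call the *neighbor* of cell $i$. Define

$$U_j=\alpha\min\{\hat u_0,\hat u_j\},\qquad V_j=\alpha\max\{v_0,v_j\},\qquad Z_j=\delta\max\{z_0^{m-1},z_j^{m-1}\}.$$

The four entries of $P\min\{x_0,x_j\}$ involved in the projection are $U_j,-V_j,0,-Z_j$. Their sum is $t_j=U_j-V_j-Z_j$, and recursion (2.4) becomes

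$$\begin{aligned}u_{j+1}&=V_j+Z_j+3\lambda t_j,&\qquad v_{j+1}&=V_j+\lambda t_j,\\ z_{j+1}^1&=t_j,& z_{j+1}^{l+1}&=\max\{z_0^l,z_j^l\}\quad(1\le l\le m-2).\end{aligned} \tag{3.3}$$

### 3.2 A growing wave

We will exhibit a front that advances by one cell per phase. When the front enters a cell, the coordinates $u$ and $v$ rise toward the level of the neighbor. Meanwhile the initial discrepancy $t_0$ travels along $z^1,z^2,\dots$. It arrives at the last step of the phase and lifts $u$ by a relative amount close to $\delta$. The stopping costs are reset at that moment, so the overshoot is retained and passed to the next cell. By Eq. (3.1), this gain exceeds the loss from termination, which is of order $\eta/\lambda$.

To make this precise, we say that at the start of phase $k$, cell $i=k-r$ has *age* $r$, for $1\le r\le K$. We say that *condition $W_k$* holds if there are positive scales $X_{k-K},\dots,X_{k-1}$ with

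$$1+\delta/2\le X_i/X_{i-1}\le1+2\delta,\qquad k-K<i<k, \tag{3.4}$$

such that the coordinates of each cell $i=k-r$, divided by $X_i$, satisfy

$$1-\gamma r\le v\le1, \tag{3.5}$$

$$1-\gamma r+\delta(q^r-2\epsilon)\le u\le1+\delta(q^r+2\epsilon), \tag{3.6}$$

$$|z^l-q^{m-l+r-1}|\le\epsilon,\qquad1\le l\le m-1. \tag{3.7}$$

**Lemma 3.1** *If $W_k$ holds, then $W_{k+1}$ holds with the same scales $X_{k-K+1},\dots,X_{k-1}$ and a suitable $X_k$.*

*Proof* We show by induction on $j\le m-1$ that, in every cell, $\min\{u_0,u_j\}$ satisfies Eq. (3.6) with that cell's age and scale. Each of the two cases below carries some further bounds through the induction. The step from $j$ to $j+1$ uses the neighbor only through $\min\{\hat u_0,\hat u_j\}$, so the two cases form a single induction.

*Case 1: a cell $i$ of age $r<K$.* Divide all quantities by $X_i$. The further induction hypotheses are

$$v_j\le1,\qquad z_j^l\le q^{m-l+r-1}+\epsilon.$$

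They hold for $j=0$. Together with the lower bounds on $v_0$ and $z_0^{m-1}$, they imply

$$1-\gamma r-\eta\le V_j\le1,\qquad|Z_j-\delta q^r|\le\epsilon\delta. \tag{3.8}$$

The neighbor has age $r+1$, so Eqs. (3.4) and (3.6) give

$$U_j\le\frac{1+\delta(q^r+2\epsilon)}{1+\delta/2}\le1+\delta\bigl(q^r+2\epsilon-\tfrac13\bigr),$$

$$U_j\ge\frac{\alpha\bigl(1-\gamma(r+1)-2\epsilon\delta\bigr)}{1+2\delta}\ge1-\gamma r-3\delta.$$

Consequently,

$$1-\gamma r-5\delta\le U_j-Z_j\le1,\qquad|t_j|\le\gamma K+5\delta\le\epsilon/2. \tag{3.9}$$

By Eq. (3.3), $v_{j+1}$ and $u_{j+1}-Z_j$ are convex combinations of $V_j$ and $U_j-Z_j$, with weights $\lambda$ and $3\lambda$, respectively, on the latter. Since $\eta\le\lambda\delta$,

$$1-\gamma(r+1)\le v_{j+1}\le1,\qquad1-\gamma r-16\lambda\delta\le u_{j+1}-Z_j\le1.$$

Using Eq. (3.8) and $16\lambda\le\epsilon$, we obtain

$$1-\gamma r+\delta(q^r-2\epsilon)\le u_{j+1}\le1+\delta(q^{r+1}+2\epsilon).$$

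Thus $u_{j+1}$ satisfies Eq. (3.6) for both $r$ and $r+1$.

Next, $z_{j+1}^1=t_j$ is within $\epsilon$ of $q^{m+r-1}$, by Eqs. (3.1) and (3.9). Also $z_{j+1}^{l+1}=\max\{z_0^l,z_j^l\}$ is within $\epsilon$ of $q^{m-l+r-1}$. These are the bounds (3.7) for age $r+1$, and they imply the induction hypothesis on $z_{j+1}$. At the end of the phase, the cell therefore satisfies Eqs. (3.5)–(3.7) with age $r+1$.

*Case 2: the cell of age $K$.* This is cell $k$ modulo $K$, and its neighbor has age $1$. Divide all quantities by $X_{k-1}$. By Eqs. (3.2) and (3.4)–(3.7),

$$0\le u_0,v_0\le\lambda,\qquad|z_0^l|\le\lambda.$$

Let $Y=1+\delta$. The induction hypothesis for the neighbor gives

$$|U_j-Y|\le2\epsilon\delta+\lambda\delta+\gamma+2\eta\le3\epsilon\delta. \tag{3.10}$$

Iterating the last two relations in Eq. (3.3), we find

$$|Z_j|\le\lambda\delta\quad(j\le m-2),\qquad Z_{m-1}=\delta\max\{t_0,z_0^1,\dots,z_0^{m-1}\}, \tag{3.11}$$

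$$z_m^l=\max\{t_{m-l},z_0^1,\dots,z_0^{l-1}\}. \tag{3.12}$$

The further induction hypotheses, for $j\le m-1$, are

$$v_j\ge v_0,\qquad|v_j-Y+(Y-v_0)q^j|\le5\epsilon\delta. \tag{3.13}$$

They hold for $j=0$, and they imply $V_j=\alpha v_j$ and $0\le v_j\le2$. For $j\le m-2$, the relation $v_{j+1}=q\alpha v_j+\lambda(U_j-Z_j)$ gives

$$|v_{j+1}-qv_j-\lambda Y|\le2\eta+4\lambda\epsilon\delta\le5\lambda\epsilon\delta.$$

This propagates the second part of Eq. (3.13). Since $U_j-Z_j\ge1$, we also have

$$v_{j+1}\ge\lambda\ge v_0,\qquad u_{j+1}\ge3\lambda-\lambda\delta\ge u_0.$$

In particular, $\min\{u_0,u_{j+1}\}=u_0$. This completes the induction for all cells.

It remains to examine the present cell at the end of the phase. By Eqs. (3.1), (3.10) and (3.13),

$$|t_j+Z_j-(Y-v_0)q^j|\le9\epsilon\delta,\qquad j\le m-1. \tag{3.14}$$

Since $|Y-v_0-1|\le\lambda$, this gives $|t_0-1|\le2\lambda$. Then Eq. (3.11) yields $|Z_{m-1}-\delta|\le2\lambda\delta$. Substituting in Eq. (3.14) and using Eq. (3.1), we obtain

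$$|t_j-q^j|\le3\lambda\quad(j\le m-1),\qquad|t_{m-1}|\le2\delta.$$

It now follows from Eqs. (3.3), (3.12) and (3.13) that

$$\begin{aligned}|v_m-Y|&\le2q^{m-1}+5\epsilon\delta+2\eta+2\lambda\delta\le7\epsilon\delta,\\ |u_m-v_m-\delta|&=|Z_{m-1}+2\lambda t_{m-1}-\delta|\le6\lambda\delta,\\ |z_m^l-q^{m-l}|&\le3\lambda.\end{aligned}$$

Define $X_k=v_mX_{k-1}$. The first inequality gives Eq. (3.4) for $i=k$. After division by $v_m$, the coordinates satisfy

$$v=1,\qquad|u-1-\delta|\le8\lambda\delta,\qquad|z^l-q^{m-l}|\le6\lambda.$$

Hence Eqs. (3.5)–(3.7) hold with age $1$. □

*Proof of Proposition 3.1* Let $X_i=(1+\delta)^i$ for $-K\le i<0$. The vectors that satisfy Eqs. (3.5)–(3.7) strictly form a nonempty open subset of $\mathcal H$. Starting from any of them, $W_k$ holds for all $k$ by Lemma 3.1. The scales grow by a factor of at least $1+\delta/2$ per phase, so by Eq. (3.5) the iterates grow geometrically. By homogeneity, the same is true for all positive multiples of these initial vectors. □

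## 4 Averaged stopping costs

The stochastic lookup table algorithm of Yu and Bertsekas (2013, Sect. 3) allows $J$ to be updated gradually, with its own stepsize. A deterministic projected counterpart is

$$Q_{k+1}=(1-\gamma)Q_k+\gamma\Pi F_{J_k}Q_k,\qquad J_{k+1}=(1-\kappa)J_k+\kappa Q_k, \tag{4.1}$$

where $\gamma$ and $\kappa$ now denote constant stepsizes. Here $J_k$ lags behind $Q_k$ by about $1/\kappa$ steps on average. In contrast with the period $m$, this lag can have any size.

**Theorem 4.1** *For every single-policy instance as in Sect. 2.1, all $\gamma,\kappa\in(0,1]$, and every $(J_0,Q_0)$, iteration (4.1) converges to $(\tilde Q,\tilde Q)$.*

**Lemma 4.1** *Let $\kappa\in(0,1]$. For real $y,d$, put $\bar y=(1-\kappa)y+d$ and $h=d-\bar y^++y^+$. Then*

$$h^2+\kappa(\bar y^+)^2\le d^2+\kappa(y^+)^2.$$

*Proof* There are four cases.

- If $y,\bar y\le0$, then $h=d$.
- If $y,\bar y\ge0$, then $h=\kappa y$, and convexity gives $\kappa\bar y^2\le\kappa(1-\kappa)y^2+d^2$.
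- If $y\ge0\ge\bar y$, then $h=\kappa y+\bar y$ and $|\bar y|\le|d|$, so $h^2\le\kappa y^2+d^2$.
- If $y\le0\le\bar y$, then $h=-(1-\kappa)y\ge0$ and $d=h+\bar y$, so $h^2+\bar y^2\le d^2$. □

*Proof of Theorem 4.1* Define

$$y_k=Q_k-J_k,\qquad d_k=Q_{k+1}-Q_k,\qquad h_k=d_k-y_{k+1}^++y_k^+.$$

Since $\min\{J_k,Q_k\}=Q_k-y_k^+$, we have

$$y_{k+1}=(1-\kappa)y_k+d_k,\qquad d_{k+1}=(1-\gamma)d_k+\gamma Ah_k.$$

By convexity, $\|d_{k+1}\|^2\le(1-\gamma)\|d_k\|^2+\gamma\alpha^2\|h_k\|^2$. Applying Lemma 4.1 to each component, we see that $E_k=\|d_k\|^2+\gamma\kappa\alpha^2\|y_k^+\|^2$ satisfies

$$E_{k+1}\le E_k-\gamma(1-\alpha^2)\|d_k\|^2.$$

Thus $d_k\to0$, and hence $y_k\to0$. Finally, $(A-I)(Q_k-\tilde Q)=d_k/\gamma+Ay_k^+\to0$, and $A-I$ is invertible. □

## 5 Concluding remarks

The freedom to truncate the stopping problem after any number of steps does not survive linear function approximation, even with one policy, on-policy weights and no representation error. For single-policy problems we have found the evaluation length that restores convergence, with the exact leading term $N\ln N$. Theorem 4.1 shows that outdated stopping costs alone do not cause the failure: averaging them at a constant rate is always safe in this setting.

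The counterexamples are worst-case constructions. The constant $C$ given by our proof is very large, and we have not settled the values $m\ge2$ with $1/4<\alpha^m/(1-\alpha)<C$. With several controls, our convergence result is only local. The counterexamples use exact projections, and we make no claim about divergence of stochastic gradient implementations.

## Appendix A: Proof of Proposition 3.2

Fix $m\ge2$. Let $K$ be a large multiple of $8$, and set

$$\theta=2\pi/K,\qquad\epsilon=\sqrt\theta,\qquad L=\sqrt{1/\epsilon-1}.$$

Assume $1-\theta^2\le\alpha<1$. Constants implicit in $O(\cdot)$ depend only on $m$. A sign $\tau\in\{-1,1\}$ will be chosen at the end.

The states are the pairs $(a,\omega)$, where $a\in\{1,2,3,4\}$ and $\omega$ is a $K$th root of unity. All weights are equal. The transitions

$$(1,\omega)\to(1,e^{\mathrm i\theta}\omega),\qquad(2,\omega)\to(2,e^{\mathrm i\theta}\omega),\qquad(4,\omega)\to(3,e^{\tau\mathrm i\pi/4}\omega)$$

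have probability $\alpha$, and all remaining probability goes to state $0$. Each state has at most one predecessor, so Eq. (2.1) holds and $\|P\|\le\alpha$. The six-dimensional real subspace $\mathcal H$ is parametrized by $(s,u,v)\in\mathbb C^3$ through

$$\begin{aligned}x(1,\omega)&=\operatorname{Re}(s\omega+u\omega^2),&\qquad x(3,\omega)&=L\operatorname{Re}(u\omega^2),\\ x(2,\omega)&=\operatorname{Re}(s\omega+v\omega^2),& x(4,\omega)&=L\operatorname{Re}(v\omega^2).\end{aligned}$$

For a vector $f$, let $\hat f_a(l)=\frac2K\sum_\omega f(a,\omega)\omega^{-l}$. By orthogonality, $\Pi f$ has coordinates

$$s=\tfrac12\bigl(\hat f_1(1)+\hat f_2(1)\bigr),\qquad u=\epsilon\bigl(\hat f_1(2)+L\hat f_3(2)\bigr),\qquad v=\epsilon\bigl(\hat f_2(2)+L\hat f_4(2)\bigr).$$

For $l=1,2$, define

$$G_l(y,h)=\frac2K\sum_\omega\min\{0,\operatorname{Re}(y\omega+h\omega^2)\}\,\omega^{-l}.$$

Since $|\operatorname{Re}(h\omega^2)|$ is invariant under $\omega\mapsto\mathrm i\omega$, we have $G_2(0,h)=h/2$. Recursion (2.4) is therefore

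$$\begin{aligned}s_{j+1}&=\alpha e^{\mathrm i\theta}\bigl[s_0+\tfrac12G_1(s_j-s_0,u_j-u_0)+\tfrac12G_1(s_j-s_0,v_j-v_0)\bigr],\\ u_{j+1}&=\epsilon\alpha e^{2\mathrm i\theta}\bigl[u_0+G_2(s_j-s_0,u_j-u_0)\bigr],\\ v_{j+1}&=\epsilon\alpha e^{2\mathrm i\theta}\bigl[v_0+G_2(s_j-s_0,v_j-v_0)\bigr]+\tfrac{\tau\mathrm i}2(1-\epsilon)\alpha(u_0+u_j).\end{aligned} \tag{A.1}$$

Each $G_l(y,h)$ is a Riemann sum of a Lipschitz function. It differs by $O(\theta(|y|+|h|))$ from

$$\Gamma_l(y,h)=\frac1\pi\int_0^{2\pi}\min\{0,\operatorname{Re}(ye^{\mathrm i\varphi}+he^{2\mathrm i\varphi})\}\,e^{-\mathrm il\varphi}\,d\varphi.$$

The functions $\Gamma_l$ are Lipschitz, and $\Gamma_l(B\zeta y,B\zeta^2h)=B\zeta^l\Gamma_l(y,h)$ for $B>0$ and $|\zeta|=1$. Let $\kappa=2/(3\pi)$.

**Lemma A.1** *We have $\Gamma_1(y,0)=y/2$ for all $y$, and $\Gamma_2(c,0)=-\kappa c$ for $c\ge0$. If $c\in[1,2]$, $y=c+O(\epsilon)$ and $h=O(\epsilon)$, then*

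$$\operatorname{Im}\Gamma_1(y,h)=\tfrac12\operatorname{Im}y-2\kappa\operatorname{Im}h+O(\epsilon^2).$$

*Proof* The first two formulas follow by direct integration. Outside a set of angles of measure $O(\epsilon)$, the change in the minimum caused by $h$ equals $\operatorname{Re}(he^{2\mathrm i\varphi})$ if $\cos\varphi<0$, and equals zero otherwise. On the exceptional set it is $O(\epsilon)$. Hence, up to $O(\epsilon^2)$, the difference $\Gamma_1(y,h)-y/2$ equals

$$\frac1{2\pi}\int_{\pi/2}^{3\pi/2}\bigl(he^{\mathrm i\varphi}+\bar he^{-3\mathrm i\varphi}\bigr)d\varphi=-\frac1\pi\Bigl(h-\frac{\bar h}3\Bigr).$$

Taking imaginary parts proves the lemma. □

For $s_0\ne0$, let $b=(\alpha e^{\mathrm i\theta}-1)s_0$ and define

$$Y_j=(s_j-s_0)/b,\qquad U_j=u_j|b|/b^2,\qquad V_j=v_j|b|/b^2.$$

Let $c_j=2-2^{1-j}$ for $j\ge0$, so that $c_0=0$ and $c_{j+1}=1+c_j/2$. Put $c_{-1}=c_{m-1}$, and for $1\le j\le m$ let

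$$U_j^\circ=-\kappa\epsilon c_{j-1},\qquad V_j^\circ=-\kappa\epsilon\bigl[c_{j-1}+\tfrac{\tau\mathrm i}2(c_{m-1}+c_{j-2})\bigr].$$

The conditions

$$s_0\ne0,\qquad|U_0-U_m^\circ|<\epsilon^{3/2},\qquad|V_0-V_m^\circ|<\epsilon^{3/2} \tag{A.2}$$

define a nonempty open cone in $\mathcal H$. We show that, for large $K$, a phase maps this cone into itself and increases $|s|$ by a fixed factor.

Assume Eq. (A.2). As long as $Y_j=O(1)$ and $U_j,V_j=O(\epsilon)$, Eq. (A.1) gives

$$\begin{aligned}Y_{j+1}&=1+\tfrac12\Gamma_1(Y_j,U_j-U_0)+\tfrac12\Gamma_1(Y_j,V_j-V_0)+O(\epsilon^2),\\ U_{j+1}&=\epsilon\Gamma_2(Y_j,0)+O(\epsilon^2),\\ V_{j+1}&=\epsilon\Gamma_2(Y_j,0)+\tfrac{\tau\mathrm i}2(U_0+U_j)+O(\epsilon^2).\end{aligned} \tag{A.3}$$

By induction, $Y_j=c_j+O(\epsilon)$ and $U_j,V_j=O(\epsilon)$ for all $j\le m$. Substituting back, we obtain

$$U_j=U_j^\circ+O(\epsilon^2),\qquad V_j=V_j^\circ+O(\epsilon^{3/2}),\qquad1\le j\le m. \tag{A.4}$$

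Because $m\ge2$, the first estimate applies to $U_{m-1}$, and so

$$|V_m-V_m^\circ|\le\tfrac12\epsilon^{3/2}+O(\epsilon^2).$$

Moreover,

$$s_m/s_0=1+(\alpha e^{\mathrm i\theta}-1)Y_m=1+\mathrm i\theta Y_m+O(\theta^2). \tag{A.5}$$

The normalizing factor $|b|/b^2$ thus changes by a factor $1+O(\epsilon^2)$ from one phase to the next. It follows that Eq. (A.2) holds again at the start of the next phase, provided $K$ is large.

We now estimate the growth. By Eqs. (A.2) and (A.4), for $1\le j\le m-1$,

$$\operatorname{Im}(U_j-U_0)=O(\epsilon^{3/2}),\qquad\operatorname{Im}(V_j-V_0)=-\tfrac12\tau\kappa\epsilon(c_{j-2}-c_{m-2})+O(\epsilon^{3/2}).$$

Lemma A.1 and Eq. (A.3) then give

$$\operatorname{Im}Y_{j+1}=\tfrac12\operatorname{Im}Y_j+\tfrac12\tau\kappa^2\epsilon(c_{j-2}-c_{m-2})+O(\epsilon^{3/2}).$$

Since $Y_1=1$,

$$\operatorname{Im}Y_m=\tfrac12\tau\kappa^2\epsilon D_m+O(\epsilon^{3/2}),\qquad D_m=\sum_{j=1}^{m-1}2^{j+1-m}(c_{j-2}-c_{m-2}).$$

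We have $D_2=1$. For $m\ge3$, the first term of $D_m$ is $4^{2-m}$, the second is at most $-2^{3-m}$, and the rest are nonpositive, so $D_m<0$. In either case $D_m\ne0$, and we choose $\tau=-\operatorname{sign}D_m$. By Eq. (A.5) and $\theta=\epsilon^2$,

$$|s_m/s_0|\ge1-\theta\operatorname{Im}Y_m+O(\theta^2)\ge1+\tfrac14\kappa^2|D_m|\epsilon^3$$

for all sufficiently large $K$. Fixing such a $K$ and taking $\alpha_m=1-\theta^2$ proves Proposition 3.2. □
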